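\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathcal{B}}

\begin{document}

\title{A Cube-Root Law for Simulating Extreme Delay Quantiles\\ under Regular Scheduling Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Service-level agreements refer to the $p$-quantile of steady-state delay for $p$ near 1, and the scheduler that produces the delay is often too complicated to analyze. We determine how much simulation is needed when the scheduler can only be run. The model is a stable single server with $K\ge2$ Poisson classes and bounded packet sizes. The scheduler may be any protocol that satisfies a deterministic regularity condition with a fixed, sufficiently large constant. We verify the condition for non-preemptive priority, weighted fair queueing and deficit round robin. Let $n=\log(1/(1-p))$. We prove that locating the quantile, with its tail level correct to a constant factor, has minimax cost $\exp(\Theta(n^{1/3}))$. The upper bound is attained by one importance sampler that does not depend on the protocol, and it comes with finite-sample confidence intervals. The lower bound holds for all adaptive algorithms. If the tail level may be off by a factor $e^h$, where $1\le h\le cn$, then the logarithm of the minimax cost has order $\log n+\min\{n^{1/3},\sqrt{n/h}\}$.
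\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A provider who signs a service-level agreement (SLA) promises that
$$P(\text{response time}>\gamma)\le 1-p,$$
and so needs to know the smallest $\gamma$ for which the promise can be kept. Direct simulation takes about $1/(1-p)$ packets to see a single violation. Guang et al.\ (2022) estimate this quantile for non-preemptive priority queueing (PQ) by regenerative simulation with importance sampling (IS). They let the cross-entropy method choose the IS distribution, because a large deviations analysis is difficult for multiclass systems with general protocols. Their method performs well numerically, but they give no bound on its cost as $p\to1$. They leave weighted fair queueing (WFQ) and deficit round robin (DRR) for future work.

Their approach raises a basic question. If we run the protocol instead of analyzing it, how cheaply can an extreme quantile be found? We answer this question for a single server with Poisson input and bounded packet sizes. We call a protocol \emph{regular} if the effect on a packet's delay of perturbing the cumulative input by $r$ can always be made up by an overload of duration $O(r)$. PQ, WFQ, DRR and combinations of PQ with DRR are regular for any number of classes. Over all regular protocols with a given, large enough regularity constant, the optimal cost is
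$$\exp\Big(\Theta\big(\log^{1/3}\tfrac1{1-p}\big)\Big).$$
This is smaller than every power of $1/(1-p)$ and larger than every power of its logarithm. It is attained by an IS distribution fixed before the protocol is seen. Learning the distribution from the simulator can therefore improve the worst case only in the constant of the exponent. We also find the trade-off between cost and accuracy. With $n=\log(1/(1-p))$, the order of the exponent does not change until an error factor of about $\exp(n^{1/3})$ in the tail level is tolerated. Beyond that point it decreases.

The cube root comes from a balance. The relevant time span has order $n$. Keeping the input within distance $r$ of its mean path for that long has probability $\exp(-O(n/r^2))$, and repairing a discrepancy of size $r$ has probability $\exp(-O(r))$. The two exponents agree at $r=n^{1/3}$.

Provably efficient IS schemes for queues are usually built model by model, since natural changes of measure can fail (Glasserman and Kou 1995). Examples cover tandem networks (Dupuis, Sezer and Wang 2007), weighted-serve-the-longest-queue (Dupuis, Leder and Wang 2009) and a two-class preemptive priority queue (Setayeshgar 2012). For the fluid version of WFQ with more than two classes, Zhang (1998) obtained upper and lower bounds on the decay rate. The cross-entropy method (de Boer, Kroese and Rubinstein 2004) avoids such analysis, as does the quantum method of Srikant (2026), whose cost has order $(1-p)^{-1/2}$. Closest in aim to our upper bound are the universal simulation distributions of Bucklew, Nitinawarat and Wierer (2004) and the black-box sampler of Deo and Murthy (2021). The latter treats asymptotically homogeneous losses in a fixed dimension. These works establish logarithmic efficiency, which corresponds to cost $e^{o(n)}$. Here we identify the order of the exponent from both sides, for a steady-state quantity that depends on a whole sample path.

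Several ingredients have precedents. Mixtures of exponential tilts go back to Sadowsky and Bucklew (1990). Approximation by a family of tilts of small entropy is central to nonlinear large deviations (Chatterjee and Dembo 2016; Austin 2019). Lemma \ref{lem:regret} is a regret bound against parameter paths of bounded variation. In online learning the rate $T^{1/3}$ is known for such problems, up to logarithms (Baby and Wang 2021), and we give a direct proof for point processes without logarithms. Lemma \ref{lem:tube} uses the classical blocking argument for small deviations (Mogul'skii 1974). Step 2 in the proof of Theorem \ref{thm:fair} is a packet-level counterpart of the Lipschitz continuity of fluid processor sharing (Dupuis and Ramanan 1998).

\textbf{Organization:} Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:alg} constructs the sampler. Section \ref{sec:CI} proves the upper bounds and derives confidence intervals. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:app} verifies regularity for the standard protocols.

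\section{PROBLEM SETTING}\label{sec:model}

A server of unit speed is shared by $K\ge2$ classes. Packets of class $j$ arrive in a Poisson stream of rate $\lambda_j>0$ and have i.i.d.\ sizes in $(0,1]$. The unit of time is thus the transmission time of the largest packet allowed. All streams and sizes are independent. Let $\nu_j$ be $\lambda_j$ times the size distribution of class $j$, and put
$$\psi_j(\theta)=\int(e^{\theta z}-1)\,\nu_j(dz),\qquad \rho_j=\psi_j'(0),\qquad \lambda=\sum_j\lambda_j .$$
We assume $\rho=\sum_j\rho_j<1$. Then
$$\eta=\max_{\theta}\Big\{\theta-\sum_j\psi_j(\theta)\Big\}$$
is positive, and it is attained at some $\theta_*>0$.

A \emph{trace} is a finite set of packets with distinct arrival times in $[0,\infty)$, each with a class and a size in $(0,1]$. Let $A_j(t)$ be the class-$j$ work that arrives in $[0,t]$, and $A_j(s,t]=A_j(t)-A_j(s)$. For traces $x$ and $x'$ we write
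$$\|x-x'\|=\sum_j\sup_t|A_j(t)-A_j'(t)|.$$
We use the same notation when one trace is replaced by $K$ continuous cumulative paths. A \emph{protocol} is a deterministic measurable scheduling rule that is non-preemptive, work-conserving, non-anticipating and invariant under time shifts, and that forgets its past whenever the system empties.

A \emph{burst of length $s$} is a trace in $(0,s)$ in which every class brings at least $2s$ units of work. To \emph{insert} it into a trace at time $t$, we keep the arrivals up to time $t$, place the burst in $(t,t+s)$, and postpone all later arrivals by $s$.

\begin{definition}\label{def:reg}
Let $\kappa\ge1$. A protocol is \emph{$\kappa$-regular for class $k$} if it has the following property. Suppose that $r\ge1$, that $\|x-x'\|\le r$, and that a class-$k$ packet of $x$ arrives at time $t$ and has response time $R$. Insert any burst of length $\kappa r$ into $x'$ at time $t$, and add a class-$k$ packet of any size at time $t+\kappa r$. Then the added packet has response time at least $R$.
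\end{definition}

The property persists when $\kappa$ is increased, since $r$ may be increased. It involves no probability, and it requires no convexity or scaling of the delay.

Fix a target class $k$. Let $R_{k,\infty}$ be its steady-state response time, and define
$$G(\gamma)=P(R_{k,\infty}>\gamma),\qquad Q[n]=\inf\{\gamma\ge0: G(\gamma)\le e^{-n}\}.$$
Thus $Q[n]$ is the $p$-quantile for $p=1-e^{-n}$. An estimate $\hat Q$ is \emph{$h$-accurate} if
$$Q[n-h]\le\hat Q\le Q[n+h].$$
This measures the error in the tail level of the SLA, and it does not require $G$ to be smooth.

An algorithm knows the input law and $k,\kappa,n,h$. It may submit any traces to the protocol, chosen adaptively and at random, and it sees the complete schedule of each. Its \emph{cost} is the expected total number of packets submitted. Consider the algorithms that are $h$-accurate with probability at least $2/3$ for every protocol that is $\kappa$-regular for class $k$. Let $\mathcal C(n,h)$ be the infimum of their worst-case costs over these protocols.

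\begin{theorem}\label{thm:main}
Fix an input law as above, a class $k$ and $\kappa\ge7$. There are constants $c,C>0$ such that, for all sufficiently large $n$ and all $1\le h\le cn$,
$$c\Big(\log n+\min\{n^{1/3},\sqrt{n/h}\}\Big)\le\log\mathcal C(n,h)\le C\Big(\log n+\min\{n^{1/3},\sqrt{n/h}\}\Big).$$
The upper bound holds for every $\kappa\ge1$.
\end{theorem}

The upper bound follows from Theorems \ref{thm:CI} and \ref{thm:coarse}, and the lower bound from Theorem \ref{thm:lower}. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the input law and $\kappa$. They may change from line to line.

\section{ALGORITHM DESIGN}\label{sec:alg}

The algorithm has three parts. Regeneration reduces the problem to one busy period (Section \ref{sub:regen}). The input is generated with a tilt that performs a random walk (Section \ref{sub:IS}). The estimated tail is then inverted (Section \ref{sub:quant}).

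\subsection{Regenerative Simulation}\label{sub:regen}

A cycle starts with one packet arriving to an empty system at time $0$, of class $j$ with probability $\lambda_j/\lambda$. It ends when the system empties. Let $N$ be the number of packets in the cycle, and $N(\gamma)$ the number of class-$k$ packets among them with response time above $\gamma$. The law of $N$ does not depend on the protocol. It has mean $1/(1-\rho)$ and an exponentially decaying tail. By the renewal reward theorem,
\begin{equation}\label{eq:ratio}
G(\gamma)=\frac{\EE N(\gamma)}{\bar\alpha},\qquad \bar\alpha=\frac{\lambda_k}{\lambda(1-\rho)}.
\end{equation}
Because the input is Poisson, $G$ is also the tail of the response time of an extra class-$k$ packet, with an independent size, added to the stationary system at a fixed time. See Asmussen (2003) for these standard facts.

\subsection{An Importance Distribution for All Protocols}\label{sub:IS}

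Fix an integer horizon $T\ge3$. Let $w=\lceil T^{1/3}\rceil$ and $\Theta=w^{-1}\mathbb Z\cap[-\log T,\log T]$. The classes are generated independently on $(0,T]$. To generate class $j$ \emph{with tilt $\theta$} means to use the intensity $e^{\theta z}\nu_j(dz)$. The \emph{checkpoints} of a class are its arrival times and the integers.

Class $j$ is generated in stages $(\tau_{i-1},\tau_i]$, starting from $\tau_0=0$ and $u_0=0$. Stage $i$ proceeds as follows.
\begin{enumerate}
\item Draw an integer $\xi$ with $P(\xi=l)=2^{-|l|}/3$. Let $u_i$ be the point of $\Theta$ nearest to $u_{i-1}+\xi/w$.
\item Draw a fair sign $s_i$, and generate arrivals with tilt $u_i+4s_i/w$.
\item Monitor $Z_i(t)=A_j(\tau_{i-1},t]-\psi_j'(u_i)(t-\tau_{i-1})$. Let $\tau_i$ be the first checkpoint after $\tau_{i-1}$ at which $|Z_i|\ge w$, or $T$ if that comes first.
\end{enumerate}
The signs $s_i$ are small bets on the direction in which $Z_i$ exits. In the analysis, a correct bet pays for the random choices made in that stage.

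For a function $\theta$ on $(0,T]$ and a trace $x$ in $(0,T]$, put
$$\ell_j(\theta;x)=\int_{(0,T]}\theta(t)\,dA_j(t)-\int_0^T\psi_j(\theta(t))\,dt.$$
Given the draws in steps 1 and 2, the tilt is bounded and predictable. The density of the class-$j$ arrivals with respect to their original law is then $e^{\ell_j}$, evaluated at that tilt (Br\'emaud 1981, Chapter VIII). Let $\pi$ be the transition matrix of step 1. Averaging over the draws gives the density
\begin{equation}\label{eq:q}
q_j(x)=\sum_{(u_i,s_i)_i}\ \prod_i\tfrac12\pi(u_{i-1},u_i)\exp\Big\{\big(u_i+\tfrac{4s_i}w\big)A_j(\tau_{i-1},\tau_i]-\psi_j\big(u_i+\tfrac{4s_i}w\big)(\tau_i-\tau_{i-1})\Big\}.
\end{equation}
Each sequence in the sum is continued until its stages, computed on $x$, reach $T$. The joint density is $q=\prod_jq_j>0$.

The sum \eqref{eq:q} is easy to evaluate. Given $x$, the time $\tau_i$ is a function of $(\tau_{i-1},u_i)$. A forward recursion over the pairs (checkpoint, point of $\Theta$) therefore computes $q_j(x)$ with a number of arithmetic operations polynomial in $T$ and the number of packets.

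\subsection{From Tail Probabilities to Quantiles}\label{sub:quant}

The initial packet of a cycle, and all arrivals after $T$, are drawn from the original law. Write $\tilde\EE$ for expectation under the resulting scheme, and $x$ for the trace in $(0,T]$. By \eqref{eq:ratio},
$$Y(\gamma)=\frac{N(\gamma)}{\bar\alpha\,q(x)}\qquad\text{satisfies}\qquad\tilde\EE\,Y(\gamma)=G(\gamma).$$
Arrival rates in $(0,T]$ are at most $e^4T\lambda_j$. A busy period started by work $v$ contains $\lambda v/(1-\rho)$ further packets on average. One cycle therefore uses $O(T^2)$ packets in expectation.

\medskip
\begin{algorithm}[H]\label{alg}
\caption{Quantile estimation without knowledge of the protocol}
\textbf{Input:} class $k$, level $n$, batch size $m_1$, and an odd number $m_2$ of batches.\\
\textbf{1. Traffic.} Set $T=\max\{3,\lceil(n+1)/\eta\rceil\}$. Generate the input of $m_1m_2$ independent cycles as above, and compute $q$ for each.\\
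\textbf{2. Simulation.} Run the protocol on each cycle. For each batch, let $\hat G(\gamma)$ be the average of $Y(\gamma)$.\\
\textbf{3. Inversion.} For $n'\le n+1$, let $\hat Q[n']$ be the median over the batches of $\inf\{\gamma\ge0:\hat G(\gamma)\le e^{-n'}\}$.\\
\textbf{Output:} $\hat Q[n]$.
\end{algorithm}

\begin{remark}
Step 1 does not involve the protocol or the class, so the same traffic can be reused to compare protocols. No prior upper bound on the quantile is needed. The constant $\kappa$ affects only the batch size required in Theorem \ref{thm:CI}.
\end{remark}

\section{EFFICIENCY AND CONFIDENCE INTERVAL}\label{sec:CI}

\subsection{Four Lemmas}

Let $\BB_M$ be the set of $\theta=(\theta_1,\dots,\theta_K)$ such that each $\theta_j$ is constant on the slots $(l-1,l]$, $l=1,\dots,T$, and
$$|\theta_j(T)|+\sum_{l=1}^{T-1}|\theta_j(l+1)-\theta_j(l)|\le M.$$
In particular $|\theta_j|\le M$. The mean path and the relative entropy of the tilt $\theta$ are
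$$y_j^\theta(t)=\int_0^{t\wedge T}\psi_j'(\theta_j(s))\,ds,\qquad I(\theta)=\sum_j\int_0^T\big(\theta_j\psi_j'(\theta_j)-\psi_j(\theta_j)\big)\,ds\ge0 .$$
If $I_j$ is the $j$-th term of $I(\theta)$, then
\begin{equation}\label{eq:split}
\ell_j(\theta_j;x)=I_j+\int_{(0,T]}\theta_j\,d(A_j-y_j^\theta).
\end{equation}
Since $A_j$ is nondecreasing and $y_j^\theta$ has slope between $0$ and $\psi_j'(M)$, a trace in $(0,T]$ satisfies
\begin{equation}\label{eq:grid}
\sup_t|A_j(t)-y_j^\theta(t)|\le\max_{1\le l\le T}|A_j(l)-y_j^\theta(l)|+\psi_j'(M).
\end{equation}
Below, $X$ is the original Poisson input on $(0,T]$, and $C_M$ depends only on $M$ and the input law.

The first lemma says that the sampler does almost as well as the best tilt chosen in hindsight.

\begin{lemma}\label{lem:regret}
If $T\ge e^M$, then for every trace $x$ in $(0,T]$ and every $\theta\in\BB_M$,
$$\log q(x)\ge\sum_j\ell_j(\theta_j;x)-C_MT^{1/3}.$$
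\end{lemma}

\begin{proof}
We treat one class and drop its index. We bound \eqref{eq:q} below by a single term. Given $\tau_{i-1}$, let $\bar\theta_i$ be the value of $\theta$ just after $\tau_{i-1}$, and let $u_i\in\Theta$ be $\bar\theta_i$ rounded toward zero. This determines $\tau_i$ and $z_i=Z_i(\tau_i)$. Choose $s_i$ with $s_iz_i=|z_i|$. Let $J$ be the number of stages, so that $|z_i|\ge w$ for $i<J$.

Consecutive checkpoints are at most one time unit apart, and no packet arrives strictly between them. Hence $|Z_i|\le\bar w:=w+1+\psi'(M)$ throughout stage $i$. Let $\ell^{(i)}$ be the part of $\ell$ that comes from stage $i$. Let $v_i$ be the sum of $|\theta(l+1)-\theta(l)|$ over the integers $l\in(\tau_{i-1},\tau_i)$. By convexity of $\psi$,
\begin{align*}
\ell^{(i)}(\theta)-\ell^{(i)}(u_i)&\le\int_{(\tau_{i-1},\tau_i]}(\theta-u_i)\,dZ_i\\
&=(\bar\theta_i-u_i)z_i+\sum_{l\in(\tau_{i-1},\tau_i)}\big(\theta(l+1)-\theta(l)\big)\big(z_i-Z_i(l)\big)\le\frac{|z_i|}w+2\bar wv_i .
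\end{align*}
By Taylor's formula,
$$\ell^{(i)}(u_i+4s_i/w)-\ell^{(i)}(u_i)\ge\frac{4|z_i|}w-\frac{8\psi''(M+4)}{w^2}(\tau_i-\tau_{i-1}).$$
We have $\sum_iv_i\le M$ and $T\le w^3$. The exponents in our term of \eqref{eq:q} therefore add up to at least
$$\ell(\theta;x)+3(J-1)-2\bar wM-8\psi''(M+4)w .$$
Also $\pi(u,u')\ge2^{-w|u-u'|}/3$ and $\sum_iw|u_i-u_{i-1}|\le2Mw+J$. The remaining factors thus have product at least $12^{-J}4^{-Mw}$. Since $\log12<3$, the terms in $J$ have a nonnegative sum, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:dual}
If $T\ge e^M$, then for every trace $x$ in $(0,T]$ there is $\theta\in\BB_M$ such that
$$\log q(x)\ge I(\theta)+M\|x-y^\theta\|-C_MT^{1/3}.$$
\end{lemma}

\begin{proof}
Let $\theta$ maximize $\sum_j\ell_j(\theta_j;x)$ on the compact convex set $\BB_M$. The first-order condition gives
$$\int\theta_j\,d(A_j-y_j^\theta)\ge\int\theta_j'\,d(A_j-y_j^\theta)\qquad\text{for all }j\text{ and all }\theta'\in\BB_M .$$
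Taking $\theta_j'=\pm M1_{(0,l]}$ shows that the left side is at least $M\max_l|A_j(l)-y_j^\theta(l)|$. Now combine \eqref{eq:split}, \eqref{eq:grid} and Lemma \ref{lem:regret}.
\end{proof}

\begin{lemma}\label{lem:tube}
For every $\theta\in\BB_M$,
$$P\big(\|X-y^\theta\|\le C_MT^{1/3}\big)\ge\exp\big(-I(\theta)-C_MT^{1/3}\big).$$
\end{lemma}

\begin{proof}
By independence it suffices to treat one class. Under the law $P_\theta$ with tilt $\theta$, the sequence $S_l=A(l)-y^\theta(l)$ has independent centered increments. Split the slots into at most $w$ blocks of at most $w^2$ consecutive slots.

The increment $U$ of $S$ over a block has variance $\sigma^2\in[\psi''(-M),w^2\psi''(M)]$. Sizes are at most $1$, so its fourth cumulant is at most $\sigma^2$, and $\EE_\theta U^4\le\sigma^2+3\sigma^4$. H\"older's inequality gives $(\EE_\theta|U|)^2\ge\sigma^6/\EE_\theta U^4$. The Cauchy--Schwarz inequality gives $\EE_\theta|U|=2\EE_\theta U^\pm\le2\sigma P_\theta(\pm U>0)^{1/2}$. Hence each sign of $U$ has probability at least $p_0=1/(12+4/\psi''(-M))$. By Kolmogorov's inequality we can choose a constant $a$ such that the partial sums in a block leave $[-aw,aw]$ with probability at most $p_0/2$.

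In each block, require that the partial sums stay in $[-aw,aw]$. Require also that $U<0$ if $S\ge0$ at the start of the block, and that $U>0$ otherwise. The resulting event $E$ has $P_\theta(E)\ge(p_0/2)^w$. On $E$ we have $|S|\le aw$ at the ends of blocks, so $\max_l|S_l|\le2aw$. By \eqref{eq:split} and summation by parts, $\ell(\theta;X)\le I+2aMw$ on $E$. Therefore
$$P(E)=\EE_\theta[e^{-\ell(\theta;X)};E]\ge e^{-I-2aMw}(p_0/2)^w,$$
and \eqref{eq:grid} completes the proof.
\end{proof}

The last lemma brings in the protocol. Put $c_0=-\log P(A_j(1)\ge4\text{ for all }j)$, computed under the original Poisson input.

\begin{lemma}\label{lem:splice}
Let the protocol be $\kappa$-regular for class $k$. Suppose that a trace $x$ in $[0,T]$ has a class-$k$ packet with arrival time $t$ and response time above $\gamma\ge0$, where $t+\gamma\le T$. Then for every $r\ge1$,
$$G(\gamma)\ge(1-\rho)\,e^{-c_0\kappa r}\,P(\|X-x\|\le r).$$
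\end{lemma}

\begin{proof}
Put $s=\kappa r$, and add a class-$k$ packet to the stationary system at time $t+s$. Consider three independent events.
\begin{enumerate}
\item The system is empty at time $0$. This has probability $1-\rho$.
\item The arrivals in $(t,t+s)$ form a burst. This has probability at least $e^{-c_0s}$, because $4\lfloor s\rfloor\ge2s$.
\item The arrivals in $(0,t]$ and $(t+s,T+s]$, joined together, form a trace within distance $r$ of $x$. This has probability $P(\|X-x\|\le r)$.
\end{enumerate}
When all three occur, Definition \ref{def:reg} shows that the added packet has not left by time $t+s+\gamma$. Arrivals after $T+s$ come too late to change this.
\end{proof}

\subsection{Variance Bound and Confidence Interval}

\begin{theorem}\label{thm:var}
There are constants $C$ and $T_0$ such that, for all $T\ge T_0$, all protocols that are $\kappa$-regular for class $k$, and all $\gamma\ge0$,
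$$\tilde\EE\,Y(\gamma)^2\le e^{CT^{1/3}}\big(G(\gamma)+e^{-\eta T}\big)^2 .$$
\end{theorem}

\begin{proof}
Take $M=\max\{c_0\kappa,\theta_*\}$ and $T_0\ge e^M$. We first show that every cycle with $N(\gamma)>0$ satisfies
\begin{equation}\label{eq:pointwise}
1/q(x)\le e^{CT^{1/3}}\big(G(\gamma)+e^{-\eta T}\big).
\end{equation}

Suppose the cycle lasts beyond $T$. Then $x$ carries at least $T-1$ units of work. Lemma \ref{lem:regret} with the constant tilt $\theta_*$ gives $\log q(x)\ge\eta T-\theta_*-CT^{1/3}$, which implies \eqref{eq:pointwise}.

Suppose instead that the cycle ends by time $T$. Take $\theta$ from Lemma \ref{lem:dual}. Apply Lemma \ref{lem:splice} to the trace made of $x$ and the initial packet, with $r=\|x-y^\theta\|+C_MT^{1/3}+1$. The ball of radius $r$ about this trace contains the ball in Lemma \ref{lem:tube}. Hence
$$G(\gamma)\ge\exp\big(-I(\theta)-M\|x-y^\theta\|-CT^{1/3}\big)\ge e^{-C'T^{1/3}}/q(x),$$
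and \eqref{eq:pointwise} holds again.

Now $\tilde\EE\,Y(\gamma)^2=\bar\alpha^{-2}\,\EE[N(\gamma)^2/q(X)]$. Since $N(\gamma)\le N$ and $N$ has an exponential tail, a large enough constant $a$ gives
$$\EE N(\gamma)^2\le aT\,\EE N(\gamma)+\EE[N^2;N>aT]\le CT\big(G(\gamma)+e^{-\eta T}\big).$$
Together with \eqref{eq:pointwise}, this proves the theorem.
\end{proof}

\begin{theorem}\label{thm:CI}
There is a constant $C$ with the following property for all sufficiently large $n$. Let the protocol be $\kappa$-regular for class $k$, let $0<h\le1$, and run Algorithm \ref{alg} with $m_1\ge h^{-2}e^{Cn^{1/3}}$. Then $\hat Q[n]$ is $h$-accurate with probability at least $1-e^{-m_2/8}$, and
$$P\big(\hat Q[n-h]\le Q[n]\le\hat Q[n+h]\big)\ge1-2e^{-m_2/8}.$$
\end{theorem}

\begin{proof}
Fix $n'\le n+1$, so that $e^{-\eta T}\le e^{-n'}$. Let $\check Q$ be the estimate at level $n'$ from one batch. Then $\check Q\le\gamma$ if and only if $\hat G(\gamma)\le e^{-n'}$.

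If $\gamma=Q[n'+h]$, then $G(\gamma)\le e^{-n'-h}$. Since $1-e^{-h}\ge h/2$, the event $\check Q>\gamma$ implies
\begin{equation}\label{eq:dev}
|\hat G(\gamma)-G(\gamma)|\ge\tfrac h4\big(G(\gamma)+e^{-\eta T}\big).
\end{equation}
If $0\le\gamma<Q[n'-h]$, then $G(\gamma)>e^{-n'+h}$, and the event $\check Q\le\gamma$ also implies \eqref{eq:dev}. By Theorem \ref{thm:var} and Chebyshev's inequality, \eqref{eq:dev} has probability at most $1/8$ for our choice of $m_1$. Letting $\gamma\uparrow Q[n'-h]$, we see that $\check Q\in[Q[n'-h],Q[n'+h]]$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this interval with probability at most $e^{-m_2/8}$. Take $n'=n$ for the first claim and $n'=n\pm h$ for the second.
\end{proof}

With $h=1$ and $m_2=9$ we obtain $\mathcal C(n,h)\le\mathcal C(n,1)\le e^{Cn^{1/3}}$ for all $h\ge1$. The expected number of arithmetic operations spent on likelihood ratios obeys a bound of the same form.

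\subsection{Coarse Accuracy}

When the tolerance exceeds order $n^{1/3}$, it is cheaper to run the protocol on a fixed list of test traces. We use one published fact. The convex functions on $[0,1]$ with a given uniform bound and a given Lipschitz constant can be covered by $\exp(O(\epsilon^{-1/2}))$ balls of radius $\epsilon$ in the uniform norm (Bronshtein 1976; van der Vaart and Wellner 1996, Corollary 2.7.10).

\begin{theorem}\label{thm:coarse}
There are constants $C_0$ and $C$ with the following property. For all sufficiently large $n$ and $C_0n^{1/3}\le h\le n$, a deterministic non-adaptive algorithm of cost at most $Cn^3e^{C\sqrt{n/h}}$ returns $\hat Q\in[Q[n],Q[n+h]]$ for every protocol that is $\kappa$-regular for class $k$.
\end{theorem}

\begin{proof}
We may take $\kappa$ to be an integer. Let $\beta_j$ solve $\psi_j'(\beta_j)=2$, and put
$$I_0=\sum_j\big(2\beta_j-\psi_j(\beta_j)\big),\qquad M=\max\{1,\kappa I_0\},\qquad T=\lceil2n/\eta\rceil,\qquad a=\frac h{M+3}.$$

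\emph{The list.} For $\theta\in\BB_M$, the derivative of $y_j^\theta$ has bounded size and bounded variation. So $s\mapsto y_j^\theta(Ts)/T$ is a difference of two convex functions with uniformly bounded values and slopes. The paths $y^\theta$ can therefore be covered by $e^{C\sqrt{n/h}}$ closed balls of radius $a/2$. In each ball choose a tilt of least $I$. This gives a set $\mathcal N\subset\BB_M$ such that every $\theta\in\BB_M$ has some $\theta'\in\mathcal N$ with
\begin{equation}\label{eq:net}
\|y^\theta-y^{\theta'}\|\le a,\qquad I(\theta')\le I(\theta).
\end{equation}
For each $\theta\in\mathcal N$, fix a trace $x^\theta$ of unit packets in $(0,T]$ with $\|x^\theta-y^\theta\|\le2K$.

For integers $0\le t\le T$ and $r\ge1$, build the \emph{probe} $(\theta,t,r)$ as follows. Insert into $x^\theta$ at time $t$ a burst of length $\kappa r$ with two unit packets per class in each slot. Then add a class-$k$ packet at time $t+\kappa r$. The probe records the minimum of $T-t$ and the response time of this packet. The algorithm submits all probes with
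\begin{equation}\label{eq:list}
I(\theta)+Mr\le n+(M+2)a
\end{equation}
and returns the largest record $\hat Q$. There are $O(n^2)|\mathcal N|$ such probes, each with $O(n)$ packets.

\emph{The estimate is not too large.} Let $0\le\gamma<\hat Q$, and take a submitted probe $(\theta,t,r)$ whose record exceeds $\gamma$. Insert the constant tilt $(\beta_j)_j$ into $\theta$ at time $t$, for a duration $\kappa r$. The new tilt has horizon $T+\kappa r=O(n)$ and belongs to $\BB_{M'}$ for $M'=3M+2\max_j|\beta_j|$. Its relative entropy is $I(\theta)+\kappa rI_0\le n+(M+2)a$. Its mean path is within a constant of the probe. Lemmas \ref{lem:tube} and \ref{lem:splice}, applied on the longer horizon, give
$$G(\gamma)\ge\exp\big(-n-(M+2)a-Cn^{1/3}\big)>e^{-n-h}$$
if $C_0$ is large. Hence $\hat Q\le Q[n+h]$.

\emph{The estimate is not too small.} Consider a cycle that ends by time $T-1$ and has a class-$k$ packet with response time $R>\hat Q$. Let $x$ be the input in $(0,T]$. Take $\theta$ from Lemma \ref{lem:dual} and $\theta'$ from \eqref{eq:net}. Postpone $x$ and the initial packet by less than one time unit, so that the packet in question arrives at an integer time $t$. Then $R\le T-t$. Since $y^\theta$ has bounded slope, the shifted trace is within $r=\lceil\|x-y^\theta\|+a+C\rceil$ of $x^{\theta'}$.

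By Definition \ref{def:reg}, the probe $(\theta',t,r)$ would record at least $R$. It was therefore not submitted, so it violates \eqref{eq:list}. Lemma \ref{lem:dual} now gives
$$\log q(x)\ge I(\theta')+Mr-Ma-Cn^{1/3}\ge n+2a-Cn^{1/3}\ge n+a$$
if $C_0$ is large. As $\EE\,q(X)=1$, such cycles have probability at most $e^{-n-a}$. By Chernoff's bound, a cycle lasts beyond $T-1$ with probability at most $Ce^{-2n}$. Thus, for a large constant $a'$ and all large $n$,
$$\bar\alpha\,G(\hat Q)\le a'n\big(e^{-n-a}+Ce^{-2n}\big)+\EE[N;N>a'n]\le\bar\alpha\,e^{-n}.$$
Hence $\hat Q\ge Q[n]$.
\end{proof}

\section{LOWER BOUND}\label{sec:lower}

Relabel the classes so that $k=1$. We construct regular protocols that give class 1 non-preemptive priority, except when the recent class-2 traffic matches a hidden pattern. The pattern is likely enough to move the quantile, but many packets must be submitted to find it.

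\subsection{Priority Queues with a Hidden Pattern}

For a trace, let $W(t)$ be the total workload, and $V(t)$ the workload of a server that receives class 1 only. Both include an arrival at time $t$ and vanish for $t<0$. Neither depends on the protocol. Fix a block length $\Delta>0$, an integer $m\ge1$ and a set of patterns $S\subseteq\{-1,1\}^m$. Define
\begin{align*}
B_i(s)&=A_2(s-i\Delta,\,s-(i-1)\Delta]-\rho_2\Delta,\qquad i=1,\dots,m,\\
g(s)&=\max_{\sigma\in S}\Big(\min\Big\{\min_i\sigma_iB_i(s),\ \inf_{s-m\Delta\le u\le s}W(u)\Big\}\Big)^+,\\
\Gamma(t)&=\sup_{0\le s\le t}\Big\{\min\{V(s)+g(s),\,W(s)\}+A_1(s,t]-(t-s)\Big\},
\end{align*}
with $g=0$ if $S$ is empty. For $s\le t$, each of $V(t)-V(s)$ and $W(t)-W(s)$ is at least $A_1(s,t]-(t-s)$. It follows that
\begin{equation}\label{eq:Gamma}
V\le\Gamma\le W,\qquad\Gamma(t)\ge\Gamma(s)+A_1(s,t]-(t-s)\quad(s\le t),
\end{equation}
and that $\Gamma=V$ when $g\equiv0$.

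A class-1 packet of size $z$ that arrives at time $t$ is given the \emph{deadline} $t+\Gamma(t)$. It is \emph{due} from time $t+\Gamma(t)-z$ on. Whenever the server is free, the protocol $\Pi_S$ serves the oldest class-1 packet if that packet is due or if no other class is waiting. Otherwise it serves the oldest packet of the other classes.

This rule forgets its past when the system empties. Indeed, $g(s)=0$ unless $[s-m\Delta,s]$ lies in one busy period, and times $s$ before the current busy period contribute at most $V(t)$ to the supremum.

\begin{lemma}\label{lem:hard}
Under $\Pi_S$, a class-1 packet that arrives at time $t$ has response time in $[\Gamma(t),\Gamma(t)+1]$. Every $\Pi_S$ is $7$-regular for class 1. The protocol $\Pi_\emptyset$ gives class 1 ordinary non-preemptive priority.
\end{lemma}

\begin{proof}
A packet that starts service when due does not finish before its deadline. Suppose it starts because no other class is waiting. Then all work present at time $t$ is done when it finishes, so its response time is at least $W(t)\ge\Gamma(t)$.

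For the upper bound we use induction over the class-1 packets. Let $t'\ge t$ be the time at which the packet becomes due. By \eqref{eq:Gamma}, the deadline of its predecessor is at most $t'$, so the predecessor leaves by $t'+1$. If the predecessor leaves at or after $t'$, our packet starts at that moment. Otherwise, or if there is no predecessor, it starts no later than the end of the service in progress at $t'$. In both cases it starts by $t'+1$.

If $\|x-x'\|\le r$, then each of $V$, $W$, $B_i$, $g$ and $A_1(s,t]$ differs by at most $2r$ between the two traces. Hence $\Gamma'(t)\ge\Gamma(t)-6r$. Insert a burst of length $7r$ into $x'$ at time $t$. By \eqref{eq:Gamma}, a class-1 packet added at its end has response time at least $\Gamma'(t)+14r-7r\ge\Gamma(t)+1$. This proves regularity.

If $S=\emptyset$, a packet becomes due at the later of its arrival time and its predecessor's deadline. The predecessor does not leave before that deadline. So the oldest waiting class-1 packet is due whenever the server is free.
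\end{proof}

\subsection{The Cost of Finding the Pattern}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and $1\le h\le cn$. Suppose an algorithm is $h$-accurate with probability at least $2/3$ for every protocol that is $7$-regular for class 1. Then its cost on the priority queue $\Pi_\emptyset$ is at least
$$c\max\Big\{n,\ \exp\big(c\min\{n^{1/3},\sqrt{n/h}\}\big)\Big\}.$$
\end{theorem}

\begin{proof}
\emph{Two estimates.} Let $\zeta>0$ solve $\psi_1(\zeta)=\zeta$. The stationary $V$ is distributed as $\sup_s(A_1(s)-s)$. Overshoots are at most $1$, so the Cram\'er--Lundberg change of measure gives
\begin{equation}\label{eq:lundberg}
e^{-\zeta(v+1)}\le P(V>v)\le e^{-\zeta v},\qquad v\ge0.
\end{equation}
Next, suppose that $d>0$ satisfies
\begin{equation}\label{eq:range}
12\Delta\le d^2,\qquad d\le\rho_2\Delta/3.
\end{equation}
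We claim that, for a constant $C_1$ and either sign,
\begin{equation}\label{eq:moderate}
P(d\le\pm B_i\le2d)\ge e^{-C_1d^2/\Delta}.
\end{equation}
Tilt class 2 on the block by the $\theta$ for which $B_i$ has mean $\pm3d/2$. Then $\psi_2'(\theta)\in[\rho_2/2,3\rho_2/2]$ and $|\theta|\le Cd/\Delta$. The tilted variance is $\Delta\psi_2''(\theta)\le\Delta\psi_2'(\theta)\le3\Delta/2$. By Chebyshev's inequality, the event has tilted probability at least $1/2$. On the event, the log-likelihood ratio is at most $\theta B_i\le Cd^2/\Delta$. Since $d^2/\Delta\ge12$, this proves \eqref{eq:moderate}.

\emph{Parameters.} Choose $c_1,c_2>0$ with $c_1\psi_1(2\zeta)\le1/4$ and $C_1c_2^2/c_1\le\zeta/4$. Set
$$d=\max\{8h/\zeta,\ C_2n^{1/3}\},\qquad m=\lfloor c_2\sqrt{n/d}\rfloor,\qquad\Delta=c_1n/m .$$
Take $C_2$ large, then $c$ small, and then $n$ large. This ensures that $m\ge1$, that \eqref{eq:range} holds, and that $\zeta d\le n/12$. Moreover $C_1md^2/\Delta\le\zeta d/4$, and $m$ has order $\min\{n^{1/3},\sqrt{n/h}\}$.

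\emph{The quantiles are separated.} Let $G_S$ and $Q_S$ refer to $\Pi_S$. By Lemma \ref{lem:hard} and \eqref{eq:lundberg},
$$G_\emptyset(n/\zeta+d/4)\le e^{2\zeta}e^{-n-\zeta d/4}\le e^{-n-h}.$$
Now let $\sigma\in S$. Put $v=n/\zeta-d/2$, and add a class-1 packet to the stationary system at time $0$. Consider the independent events
$$E_1=\{V(0-)>v,\ V\ge d\text{ on }[-m\Delta,0)\},\qquad E_2=\{d\le\sigma_iB_i(0)\le2d\text{ for all }i\}.$$
If $V(0-)>v$ and $E_1$ fails, then more than $v-d$ units of class-1 work arrive in $(-m\Delta,0)$. By \eqref{eq:lundberg} and Chernoff's bound,
$$P(E_1)\ge e^{-\zeta(v+1)}-e^{c_1n\psi_1(2\zeta)-2\zeta(v-d)}\ge e^{-\zeta}e^{-n+\zeta d/2}-e^{-3n/2}.$$
By \eqref{eq:moderate}, $P(E_2)\ge e^{-\zeta d/4}$.

On $E_1\cap E_2$ we have $g(0)\ge d$. Both $V$ and $W$ drain at unit rate during the window, so
$$W(0)-V(0)\ge A_2(-m\Delta,0]\ge\rho_2\Delta-2d\ge d.$$
Taking $s=0$ in the definition of $\Gamma(0)$ gives $\Gamma(0)>v+d$. Hence, for large $n$,
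$$G_S(n/\zeta+d/2)\ge P(E_1)P(E_2)>e^{-n+\zeta d/8}\ge e^{-n+h}.$$
We have shown that, for every nonempty $S$,
\begin{equation}\label{eq:sep}
Q_\emptyset[n+h]\le n/\zeta+d/4<n/\zeta+d/2\le Q_S[n-h].
\end{equation}

\emph{Counting.} Say that a trace \emph{exposes} $\sigma$ if the function $g$ for $S=\{\sigma\}$ is not identically zero on that trace. If it does not, then $\Pi_{\{\sigma\}}$ and $\Pi_\emptyset$ schedule the trace identically. On a trace with $l\ge1$ packets, the vector $(B_i(s))_i$ takes at most $(m+1)l+1$ values as $s$ varies. Each value has $\min_i\sigma_iB_i>0$ for at most one $\sigma$. So the trace exposes at most $(m+2)l$ patterns. If it exposes any, it has a busy period of length at least $m\Delta$, and so $l\ge c_1n$.

Run the algorithm on $\Pi_\emptyset$ and on $\Pi_{\{\sigma\}}$ with the same internal randomness. The runs coincide unless the first one submits a trace that exposes $\sigma$. By \eqref{eq:sep}, the outputs differ with probability at least $1/3$. The run on $\Pi_\emptyset$ thus exposes each of the $2^m$ patterns with probability at least $1/3$. Its cost is therefore at least
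$$\max\Big\{\frac{c_1n}3,\ \frac{2^m}{3(m+2)}\Big\}.\qedhere$$
\end{proof}

This completes the proof of Theorem \ref{thm:main}. For the upper bound, use Theorem \ref{thm:CI} when $h<C_0n^{1/3}$ and Theorem \ref{thm:coarse} otherwise.

\begin{remark}
Theorem \ref{thm:lower} places no restriction on how traces are chosen. It covers cross-entropy updates over any family of distributions, as well as Markov chain methods on traces. It concerns methods that are valid for the whole class of regular protocols. A method designed for one known protocol may be cheaper.
\end{remark}

\section{APPLICATION TO PQ, WFQ AND DRR}\label{sec:app}

Let $W_j(t)$ be the unfinished class-$j$ work at time $t$, and $D_j(s,u]$ the service given to class $j$ in $(s,u]$. A set of classes used as a subscript denotes a sum over that set.

Call a protocol \emph{layered fair} if it has the following three properties.
\begin{enumerate}
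\item Each class is served in order of arrival.
\item The classes are partitioned into priority levels, and no packet starts service while a packet of a higher level waits.
\item There are weights $\phi_j>0$ and a constant $b\ge1$ such that, for classes $i,j$ on the same level,
\begin{equation}\label{eq:fair}
D_j(s,u]/\phi_j\le D_i(s,u]/\phi_i+b
\end{equation}
whenever $W_i>b$ throughout $(s,u)$, and also whenever one particular class-$i$ packet is present throughout $(s,u)$.
\end{enumerate}
The standard protocols are layered fair.

\emph{PQ.} Each class is its own level, so \eqref{eq:fair} is trivial.

\emph{DRR, alone or within priority levels.} We use the active-list algorithm of Shreedhar and Varghese (1996), with quanta $\phi_j$. Under either condition in property 3, class $i$ has a waiting packet throughout $(s,u-1)$, so it stays on the active list. If $v$ turns of class $j$ meet this interval, then at least $v-1$ complete turns of class $i$ lie in it. Deficits carried between turns are below $1$. Hence $D_j(s,u]\le v\phi_j+2$ and $D_i(s,u]\ge(v-1)\phi_i-1$, and \eqref{eq:fair} holds with $b=1+3/\min_j\phi_j$. Service given to other levels does not affect this count.

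\emph{WFQ.} There is one level. Theorems 1 and 2 of Parekh and Gallager (1993) compare WFQ with fluid generalized processor sharing (GPS). Each packet leaves at most one time unit later than under GPS, and the cumulative service of each class is at most one unit behind. By work conservation, the cumulative services of a class in the two systems differ by at most $K$. Under either condition in property 3, class $i$ is backlogged under GPS throughout $(s,u-1)$. There GPS satisfies \eqref{eq:fair} with $b=0$. So WFQ satisfies it with $b=1+(4K+1)/\min_j\phi_j$.

\begin{theorem}\label{thm:fair}
A layered fair protocol is $\kappa$-regular for every class, with $\kappa$ depending only on $K$, the weights and $b$. Theorems \ref{thm:var}, \ref{thm:CI} and \ref{thm:coarse} therefore apply to it.
\end{theorem}

\begin{proof}
In this proof, constants depend only on $K$, the weights and $b$. Let $\|x-x'\|\le r$ with $r\ge1$, and put $e_j=W_j-W_j'$.

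\emph{Step 1: the workload of a level.} Let $\mathcal U$ consist of all classes at or above some level. Let $V_{\mathcal U}$ be the workload of a server that receives only these classes. While $W_{\mathcal U}$ stays positive, the other classes receive at most one unit of service. Hence $V_{\mathcal U}\le W_{\mathcal U}\le V_{\mathcal U}+1$. Since $|V_{\mathcal U}-V_{\mathcal U}'|\le2r$, every level $\mathcal L$ satisfies
\begin{equation}\label{eq:level}
|e_{\mathcal L}(t)|\le6r\qquad\text{for all }t.
\end{equation}

\emph{Step 2: the workload of a class.} We show that $|e_j|\le Cr$ for all $j$. Fix a level $\mathcal L$, and put $\Phi=\sum_{j\in\mathcal L}|e_j|$. Choose $u$ with $\Phi(u)\ge\sup\Phi-r$. We claim that a large constant $C_*$ has the following property for every $a\ge r$: if no $|e_j(u)|$ with $j\in\mathcal L$ lies in $(a,C_*a]$, then all of them are at most $a$. One of the $K+1$ choices $a=r,C_*r,\dots,C_*^Kr$ satisfies the hypothesis. The claim thus gives $\sup\Phi\le(KC_*^K+1)r$.

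To prove the claim, split $\mathcal L$ into
$$\mathcal L_+=\{j:e_j(u)>C_*a\},\qquad\mathcal L_-=\{j:e_j(u)<-C_*a\},\qquad\mathcal L_0=\{j:|e_j(u)|\le a\}.$$
Suppose $\mathcal L_+\cup\mathcal L_-$ is nonempty. If $C_*>K+b+6$, then \eqref{eq:level} forces both sets to be nonempty. Let $s$ be the infimum of the times $t\ge0$ such that $e_i>b$ for $i\in\mathcal L_+$ and $e_j<-b$ for $j\in\mathcal L_-$ throughout $[t,u]$. The $e_j$ vanish before time $0$ and have jumps of size at most $1$. So $|e_j(s)|\le b+1$ for some $j\in\mathcal L_+\cup\mathcal L_-$. With $\delta_j=e_j(s)-e_j(u)$, this gives
\begin{equation}\label{eq:big}
\max_{j\in\mathcal L_+\cup\mathcal L_-}|\delta_j|\ge C_*a-b-1.
\end{equation}

Each $\delta_j$ is within $2r$ of $D_j(s,u]-D_j'(s,u]$. For $i\in\mathcal L_+$ and $j\in\mathcal L_-$, we have $W_i>b$ and $W_j'>b$ on $(s,u)$. Applying \eqref{eq:fair} in both traces yields
\begin{equation}\label{eq:order}
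\delta_j/\phi_j\le\delta_i/\phi_i+Cr.
\end{equation}
Let $\delta_+$ and $\delta_-$ be the sums of $\delta_j$ over $\mathcal L_+$ and $\mathcal L_-$, and let $\delta_0=\sum_{j\in\mathcal L_0}|\delta_j|$. The choice of $u$ and \eqref{eq:level} give, respectively,
$$\delta_+-\delta_-+\delta_0-2Ka\le\Phi(s)-\Phi(u)\le r,\qquad|\delta_++\delta_-|\le\delta_0+12r.$$
Adding these, we obtain $\delta_+\le Ca$ and $\delta_-\ge-Ca$. In particular some $i\in\mathcal L_+$ has $\delta_i\le Ca$, and then \eqref{eq:order} gives $\delta_j\le Ca$ for all $j\in\mathcal L_-$. In the same way $\delta_i\ge-Ca$ for all $i\in\mathcal L_+$. Together with the bounds on $\delta_+$ and $\delta_-$, this shows that $|\delta_j|\le Ca$ on $\mathcal L_+\cup\mathcal L_-$. Here $C$ does not depend on $C_*$, so \eqref{eq:big} is contradicted when $C_*$ is large. The claim follows.

\emph{Step 3: the response time.} Let $t$ and $R$ be as in Definition \ref{def:reg}. Let $x''$ be $x'$ with the burst and the added packet. Reset the clocks so that the packet of interest in $x$ and the added packet in $x''$ both arrive at time $0$. During the burst, the workload of each class grows by at least $\kappa r$. By Step 2, $W_j''(0)\ge W_j(0)+(\kappa-C)r$. Also $A_j''(0,u]\ge A_j(0,u]-2r$. Put
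$$f_j(u)=D_j''(0,u]-D_j(0,u],\qquad\mu=3+b+2b\sum_j\phi_j .$$
For $\kappa$ large enough, it follows that
\begin{equation}\label{eq:margin}
W_j''(u)\ge W_j(u)+\mu-f_j(u)\qquad\text{for all }j\text{ and }u\ge0.
\end{equation}

Let $\mathcal L$ be the level of class $k$, and $\mathcal H$ the set of classes above it. We first check that $f_{\mathcal H}\ge-1$. If $f_{\mathcal H}(u)<0$, let $s$ be the last zero of $f_{\mathcal H}$ before $u$. By \eqref{eq:margin}, $W''_{\mathcal H}>0$ on $[s,u]$. So $D''_{\mathcal H}(s,u]\ge u-s-1$, and $f_{\mathcal H}(u)\ge-1$. In $x$, the classes below $\mathcal L$ receive at most one unit of service during $[0,R]$. Hence $f_{\mathcal H}+f_{\mathcal L}\le1$, and so $f_{\mathcal L}\le2$, on $[0,R]$.

Let $u$ maximize $f_k$ on $[0,R]$. Suppose $j\in\mathcal L$ has $f_j(u)<0$, and let $s$ be the last zero of $f_j$ before $u$. Throughout $(s,u)$ we have $W_j''>b$ by \eqref{eq:margin}, and the packet of interest is present in $x$. Applying \eqref{eq:fair} in both traces gives
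$$\frac{f_j(u)}{\phi_j}=\frac{f_j(u)-f_j(s)}{\phi_j}\ge\frac{f_k(u)-f_k(s)}{\phi_k}-2b\ge-2b.$$
Consequently $f_k(R)\le f_k(u)\le2+2b\sum_j\phi_j<\mu$. Class $k$ is served in order of arrival, so $D_k(0,R]=W_k(0)$. Therefore
$$D_k''(0,R]<W_k(0)+\mu\le W_k''(0),$$
and the added packet has not left by time $R$.
\end{proof}

\section{CONCLUSION}

For a single server with Poisson input and bounded packet sizes, we have determined the order of the exponent in the minimax cost of estimating extreme delay quantiles over regular protocols. One sampler, which never looks at the protocol, attains this order at constant accuracy. It gives confidence intervals for PQ, WFQ and DRR with any number of classes.

The results are asymptotic. Our constants grow quickly with $\kappa$, we have not tried to optimize them, and we report no numerical experiments. The bound on packet sizes suits network switches, but it excludes the exponential service times of Guang et al.\ (2022). It remains open whether the exponent $1/3$ persists for unbounded sizes, for correlated arrivals, or for end-to-end delay in a network.

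\section*{REFERENCES}
\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd ed. Springer.
\item Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. \emph{Annals of Probability} 47.
\item Baby, D. and Y.-X. Wang (2021). Optimal dynamic regret in exp-concave online learning. \emph{Conference on Learning Theory}.
\item Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.
\item Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal} 17.
\item Bucklew, J. A., S. Nitinawarat and J. Wierer (2004). Universal simulation distributions. \emph{IEEE Transactions on Information Theory} 50.
\item Chatterjee, S. and A. Dembo (2016). Nonlinear large deviations. \emph{Advances in Mathematics} 299.
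\item de Boer, P.-T., D. P. Kroese and R. Y. Rubinstein (2004). A fast cross-entropy method for estimating buffer overflows in queueing networks. \emph{Management Science} 50.
\item Deo, A. and K. Murthy (2021). Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.
\item Dupuis, P., K. Leder and H. Wang (2009). Importance sampling for weighted-serve-the-longest-queue. \emph{Mathematics of Operations Research} 34.
\item Dupuis, P. and K. Ramanan (1998). A Skorokhod problem formulation and large deviation analysis of a processor sharing model. \emph{Queueing Systems} 28.
\item Dupuis, P., A. D. Sezer and H. Wang (2007). Dynamic importance sampling for queueing networks. \emph{Annals of Applied Probability} 17.
\item Glasserman, P. and S.-G. Kou (1995). Analysis of an importance sampling estimator for tandem queues. \emph{ACM Transactions on Modeling and Computer Simulation} 5.
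\item Guang, J., G. Hong, X. Chen, X. Peng, L. Chen, B. Bai and G. Zhang (2022). Tail quantile estimation for non-preemptive priority queues. \emph{Proceedings of the Winter Simulation Conference}. arXiv:2207.03760.
\item Mogul'skii, A. A. (1974). Small deviations in a space of trajectories. \emph{Theory of Probability and Its Applications} 19.
\item Parekh, A. K. and R. G. Gallager (1993). A generalized processor sharing approach to flow control in integrated services networks: the single-node case. \emph{IEEE/ACM Transactions on Networking} 1.
\item Sadowsky, J. S. and J. A. Bucklew (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. \emph{IEEE Transactions on Information Theory} 36.
\item Setayeshgar, L. (2012). \emph{Large Deviations for a Feed-forward Network and Importance Sampling for a Single Server Priority Queue}. Ph.D. thesis, Brown University.
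\item Shreedhar, M. and G. Varghese (1996). Efficient fair queuing using deficit round-robin. \emph{IEEE/ACM Transactions on Networking} 4.
\item Srikant, R. (2026). Quantum estimation of delay tail probabilities in scheduling and load balancing. arXiv:2602.09059.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhang, Z.-L. (1998). Large deviations and the generalized processor sharing scheduling for a multiple-queue system. \emph{Queueing Systems} 28.
\end{list}

\end{document}
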